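\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rel}[2]{\langle #1\rangle_{#2}}

\title{Synthesis of Symmetric Uni-Rings for Leads-To Properties Is Undecidable,\\
but Decidable with an Initialized Auxiliary Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the synthesis of protocols that satisfy a leads-to property $R\leadsto Q$ on symmetric unidirectional rings of every size. The predicates $R$ and $Q$ are conjunctive. Processes are deterministic, self-disabling and constant-space, and their steps are interleaved without fairness. This problem has been reported to be decidable in polynomial time. We prove that it is in fact $\Pi^0_1$-complete. It stays undecidable if the synthesizer may add finitely many new values that neither predicate allows. We then let each process have one finite auxiliary variable, which starts at a fixed value and is ignored by $Q$. In this setting a protocol exists if and only if $Q$ is non-empty at every ring size at which $R$ is non-empty. This condition can be tested, and a protocol constructed, in polynomial time. In the same setting we give an exact criterion and a synthesis algorithm for $k$ simultaneous leads-to properties, in time polynomial in the domain size and $2^k$.
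\end{abstract}

\section{Introduction}

This paper determines the complexity of synthesizing parameterized protocols for leads-to properties on symmetric unidirectional rings (\emph{uni-rings}). All processes run the same deterministic, self-disabling, finite-state code, and each reads only itself and its predecessor. Steps are interleaved without fairness. We are given two conjunctive predicates $R$ and $Q$, and we seek code that takes a ring of any size $N\ge 2$ from every state in $R$ to a state in $Q$. Few parameterized liveness problems are simpler to state, so the answer bears on what can be automated for richer topologies and specifications.

Earlier work indicates that synthesis on uni-rings is easier than verification. Klinkhamer and Ebnenasir proved that verifying livelock-freedom is undecidable \cite{KE19}, whereas synthesizing silent self-stabilization is decidable \cite{KE17}. In the latter problem every state is initial, and a solution requires a value $\gamma$ such that the constant state $\gamma\cdots\gamma$ is legitimate. Ebnenasir \cite{E19} states that $R\leadsto Q$ is realizable exactly when stabilization to $Q$ is (Lemma~4.1 there), and that leads-to synthesis is decidable (Theorem~4.2 there). The journal version \cite{E22} also states decidability. The case of two simultaneous leads-to properties is left open in \cite{E19}.

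Both statements of \cite{E19} are incorrect. An example with three values refutes the lemma (Section~\ref{sec:cases}). Decidability is harder to refute, because a specification says only where a computation starts and where it must arrive. The synthesizer seems free to avoid any protocol that is hard to verify. Our main technical contribution is a specification that removes this freedom. A process cannot tell one small ring from many consecutive copies of it inside a large ring. We use this fact to force a chosen set of actions into \emph{every} solution.

We obtain two results. First, leads-to synthesis over a given domain is $\Pi^0_1$-complete, even for disjoint $R$ and $Q$. It remains undecidable when the domain may be enlarged by values that neither predicate allows (Theorem~\ref{thm:main}). Second, a sound and complete polynomial-time algorithm, which was the goal of \cite{E19}, does exist if processes may have an initialized auxiliary variable that $Q$ ignores (Theorem~\ref{thm:aux}). Then $Q$ need not contain a constant state, and the only obstruction is a ring size at which $R$ has a state and $Q$ has none. The algorithm handles any number of simultaneous leads-to properties, in polynomial time for each fixed number. This answers the open question of \cite{E19} for protocols with such a variable.

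\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:dec} gives the algorithm. Section~\ref{sec:cases} contains examples. Sections~\ref{sec:related} and~\ref{sec:concl} cover related work and open problems.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{E19}. Process $i\in\mathbb Z_N$ owns a variable $x_i$ over a finite domain $\Sigma$ that does not depend on $N$. A \emph{state} of size $N\ge2$ is a word $s=s_0\cdots s_{N-1}$ over $\Sigma$, indexed modulo $N$. We write $s^m$ for the state of size $mN$ that repeats $s$.

\begin{definition}[Protocol]
An \emph{action} is a triple $(a,b,c)$ with $b\neq c$. It stands for $x_{i-1}=a\wedge x_i=b\longrightarrow x_i:=c$, and $(a,b)$ is its \emph{guard}. A \emph{protocol} is a set of actions that is \emph{deterministic} (guards are distinct) and \emph{self-disabling} (if $(a,b,c)$ is an action, then $(a,c)$ is not a guard). Put $\delta(a,b)=c$ if $(a,b,c)$ is an action, and $\delta(a,b)=b$ if $(a,b)$ is not a guard.
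\end{definition}

In each step of a computation, one enabled process acts. A \emph{deadlock} is a state with no enabled process. A computation is \emph{maximal} if it is infinite or ends in a deadlock. A protocol has a \emph{livelock} if it has an infinite computation for some ring size. Between two steps of a process its predecessor must act. Hence every process acts infinitely often in an infinite computation.

\begin{definition}[Conjunctive predicates and leads-to]
A \emph{conjunctive predicate} $Q$ is given by a digraph $G_Q$ on $\Sigma$, its \emph{locality graph}. A state $s$ is in $Q$ if $(s_{i-1},s_i)$ is an arc of $G_Q$ for all $i$. A protocol \emph{satisfies} $R\leadsto Q$ if, for every ring size, every maximal computation that starts in $R$ contains a state in $Q$.
\end{definition}

The \emph{period} of a strong component that contains a cycle is the greatest common divisor of its cycle lengths. The lengths of the closed walks at any of its vertices are multiples of the period, and they include all large multiples.

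\begin{definition}[Quiet words and derivations]
A word $w_0\cdots w_n$ is \emph{quiet} if no pair $(w_{i-1},w_i)$ with $1\le i\le n$ is a guard. To \emph{update} position $i\ge1$ is to replace $w_i$ by $\delta(w_{i-1},w_i)$. A word is \emph{derivable} from $w$ if it results from $w$ by a sequence of updates.
\end{definition}

The pair $(a,\delta(a,b))$ is always quiet. A derivation never changes position $0$, so it can be carried out inside any longer word or state. It can also be restricted to a prefix, since no position reads its successor.

Our reduction rests on the following published result. In \cite{KE19}, part (ii) is phrased in terms of periodic propagations that lead one another cyclically; these are the rows of the array.

\begin{theorem}[Klinkhamer and Ebnenasir \cite{KE19}]\label{thm:KE}
(i) Livelock-freedom of protocols is $\Pi^0_1$-complete.
(ii) A protocol has a livelock if and only if there is an array $v:\mathbb Z^2\to\Sigma$, periodic in both coordinates, such that $(v(i-1,t),v(i,t-1),v(i,t))$ is an action for all $i,t$.
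\end{theorem}

\section{Undecidability of Synthesis}\label{sec:undec}

\begin{problem}[Synthesis of leads-to \cite{E19}]\label{prob:syn}
Given a finite domain $\Sigma$ and conjunctive predicates $R$ and $Q$ over it, is there a protocol over $\Sigma$ that satisfies $R\leadsto Q$?
\end{problem}

\begin{theorem}\label{thm:main}
Problem~\ref{prob:syn} is $\Pi^0_1$-complete. More precisely, from a protocol $p_0$ one can compute a domain $\Sigma$ and disjoint conjunctive predicates $R,Q$ with the following properties.
\begin{enumerate}
\item If $p_0$ is livelock-free, then some protocol over $\Sigma$ satisfies $R\leadsto Q$, has only finite computations from $R$, and has no enabled process in $Q$.
\item If $p_0$ has a livelock, then no protocol satisfies $R\leadsto Q$. This holds over every finite domain $\Sigma'\supseteq\Sigma$, where the new values are isolated vertices of $G_R$ and $G_Q$.
\end{enumerate}
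\end{theorem}

We first prove two lemmas about arbitrary solutions. We then build the instance and show that every solution simulates $p_0$. Finally we exhibit a solution when $p_0$ is livelock-free.

\subsection{Consequences of correctness for all ring sizes}

\begin{lemma}[Persistence]\label{lem:persist}
Suppose that a protocol satisfies $R\leadsto Q$, and let $s\in R\setminus Q$. Then every maximal computation from $s$ eventually stays in $Q$. In particular, every deadlock reachable from $s$ is in $Q$.
\end{lemma}

\begin{proof}
Let $u,v\notin Q$ have size $N$, and suppose that $u$ reaches $v$ in $L$ steps. We claim that, for all large $m$, the state $u^m$ reaches $v^m$ in $mL$ steps without visiting $Q$.

An \emph{event} $(l,j)$ is the execution of step $l$ by a process $j$ of the large ring that is congruent modulo $N$ to the process taking step $l$. Events with the same $l$ belong to non-adjacent processes. So executing all events in order of $l$ leads from $u^m$ to $v^m$. Steps of distinct non-adjacent processes commute. We may therefore use any order that respects $l$ among events at equal or adjacent processes.

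Call a pair of neighbors \emph{bad} if its values do not form an arc of $G_Q$. Fix a bad pair $i-1,i$ of $v^m$. First execute, in order of $l$, the events $(l,j)$ with $j$ at distance at most $L+1-l$ from $i$. Then execute the others in order of $l$. This order is allowed: along with any event, the first group contains all earlier events at equal or adjacent processes. For large $m$, the first group leaves some bad pair of $u^m$ untouched. It contains all events at $i-1$ and $i$, so the second group leaves that bad pair untouched. This proves the claim.

If the lemma fails, then $s$ reaches a state $v\notin Q$ that is a deadlock or can return to itself in a positive number of steps. Apply the claim to the computation from $s$ to $v$ and, in the second case, to the return. We obtain a maximal computation from $s^m\in R$ that avoids $Q$, a contradiction.
\end{proof}

The \emph{history} of a state $s$ of size $N$ is the sequence $h_0,h_1,\dots$ given by
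\[
h_0=s_0,\qquad h_n=\delta(h_{n-1},s_n)\quad(1\le n<N),\qquad h_n=\delta(h_{n-1},h_{n-N})\quad(n\ge N).
\]
It records the values obtained by scheduling processes $1,2,\dots$ in round-robin order.

\begin{lemma}[Histories]\label{lem:hist}
Let $h$ be the history of a state $s$ of size $N$.
\begin{itemize}
\item[(i)] For every $n$, the word $h_0\cdots h_n$ is quiet and is derivable from $s_0\cdots s_n$.
\end{itemize}
Suppose also that the protocol satisfies $R\leadsto Q$ and that $s$ is reachable from $R\setminus Q$.
\begin{itemize}
\item[(ii)] For all large $n$, the state $h_{n+1}\cdots h_{n+N}$ is in $Q$.
\item[(iii)] If $m\ge1$ and $h_{mN}=h_0$, then $h_0\cdots h_{mN}$ is a walk in $G_Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The word is quiet because the protocol is self-disabling. If $n\le N$, update positions $1,\dots,n$ in order. If $n>N$, first derive $h_0\cdots h_{n-N}$ on positions $N,\dots,n$, by induction. Then update positions $1,\dots,n$ in order.

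(ii) Round-robin scheduling that skips disabled processes gives a maximal computation. After the first round its states are, up to rotation, the words $h_{n+1}\cdots h_{n+N}$. Apply Lemma~\ref{lem:persist}.

(iii) Repeating each step in each copy shows that $s^m$ is reachable from $R\setminus Q$. By (i), $s^m$ reaches the state $h_0\cdots h_{mN-1}$. This state is a deadlock, because $h_0\cdots h_{mN}$ is quiet and $h_{mN}=h_0$. By Lemma~\ref{lem:persist} it is in $Q$.
\end{proof}

\subsection{The instance}

Let $p_0$ have domain $B$, and write $f$ for its function $\delta$. All symbols introduced below are distinct.

\medskip\noindent{\bf The actions to be forced.}
Three consecutive processes will simulate one process of $p_0$. The set of \emph{core values} is $T=T_0\cup T_1\cup T_2\cup S$, where
\[
T_0=\{[a,b]:a,b\in B\},\qquad T_j=\{\rel aj:a\in B\}\ \ (j=1,2),\qquad S=\{c^*:c\in T_0\}.
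\]
Members of $S$ are \emph{seeds}. The \emph{core arcs} are
\[
\rel a2\to[a,b],\qquad [a,b]\to\rel{f(a,b)}1,\qquad \rel a1\to\rel a2,\qquad c^*\to c .
\]
Let $\lambda_0,\lambda_1$ be two \emph{blanks}. The \emph{prescribed actions} are:
\begin{itemize}
\item[(A1)] $(\rel a2,\ [a',b],\ [a,f(a',b)])$ for $a\ne a'$;
\item[(A2)] $([a,b],\ e,\ \rel{f(a,b)}1)$ for $e\in T_1\cup\{\lambda_1\}$ with $e\neq\rel{f(a,b)}1$;
\item[(A3)] $(\rel a1,\ e,\ \rel a2)$ for $e\in T_2\cup S$ with $e\ne\rel a2$;
\item[(A4)] $(c^*,\ \lambda_0,\ c)$ for $c\in T_0$.
\end{itemize}
Each prescribed action creates a core arc, and no prescribed guard is a core arc. Let $p_1$ be the protocol formed by the prescribed actions whose entries all lie in $T_0\cup T_1\cup T_2$. Every pair in $T_2\times T_0$, $T_0\times T_1$ or $T_1\times T_2$ is a core arc or a guard of $p_1$.

\begin{lemma}\label{lem:sim}
(i) If $p_0$ has a livelock, then the prescribed actions have an infinite computation from a state of the form $c_1^*\lambda_0\lambda_1\cdots c_n^*\lambda_0\lambda_1$.
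(ii) If $p_1$ has a livelock, then so does $p_0$.
\end{lemma}

\begin{proof}
(i) In an infinite computation of $p_0$, take a state $v_1\cdots v_n$ reached after every process has acted. Then $v_j=f(a_j,b_j)$ for some $c_j=[a_j,b_j]$. From the state in the statement, apply (A4) to every $\lambda_0$, then (A2) to every $\lambda_1$, then (A3) to every seed. Up to rotation, the ring now consists of the triples $[a_j,b_j]\,\rel{v_j}1\,\rel{v_j}2$.

Suppose that $p_0$ next changes $v_j$ to $v'=f(v_{j-1},v_j)$. Self-disabling gives $f(a_j,v_j)=v_j$, so $a_j\ne v_{j-1}$. Hence (A1), (A2) and (A3) turn triple $j$ into $[v_{j-1},v_j]\,\rel{v'}1\,\rel{v'}2$. The ring keeps its form, and the simulation continues forever.

(ii) Take an array for $p_1$ as in Theorem~\ref{thm:KE}. Its columns lie cyclically in $T_0$, $T_1$ and $T_2$. Let $\rel{v(i,t)}2$ be the entry in row $t$ of the $i$-th $T_2$-column. By (A1), the $T_0$-entry two places earlier has the form $[v(i-1,t),b_t]$. Actions (A2) and (A3) give $v(i,t)=f(v(i-1,t),b_t)$. Then (A1) gives $b_t=v(i,t-1)$, and (A3) gives $v(i,t)\ne v(i,t-1)$. So $v$ is an array for $p_0$.
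\end{proof}

\noindent{\bf The domain.}
For each $t\in T$ introduce a \emph{selector} $\hat t$, and put $X=T\cup\{\lambda_0,\lambda_1\}\cup\{\hat t:t\in T\}$. Each $x\in X$ has a \emph{list} $L(x)\subseteq T$. For a selector, $L(\hat t)=\{t\}$. Otherwise $L(x)$ is the set of values written by prescribed actions with middle entry $x$. Thus $x\notin L(x)$, $L(\lambda_0)=T_0$, and $L(e)=T_2$ for every seed $e$. Moreover:
\begin{equation}\label{eq:unique}
\text{if $(t,b,c)$ is prescribed, then $c$ is the only member of $L(b)$ to which $t$ has a core arc.}
\end{equation}
For (A1), the value $t$ fixes the first coordinate of $c$ and the list fixes the second. In the other cases only one core arc leaves $t$.

Let $E$ be a new index set with three elements, and put
\[
C=T\cup\{x^{(0)}:x\in X\}\cup\{x^{(1)},x^{(2)}:x\in X\cup E\},\qquad U=\{x^{(2)}:x\in X\cup E\}.
\]
The domain $\Sigma$ consists of $C$, the blanks, the selectors, a symbol $\sigma$, symbols $y_x,z_x$ for $x\in X$, and symbols $g_d,\bar d$ for $d\in C$. We call $\bar d$ a \emph{barred} value.

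\medskip\noindent{\bf The predicates.}
The arcs of $G_Q$ are:
\begin{itemize}
\item[(Q1)] the core arcs;
\item[(Q2)] $v\to x^{(0)}\to x^{(1)}\to x^{(2)}$ for $x\in X$, where the first arc is present for each $v\in L(x)$;
\item[(Q3)] $u\to t$ and $u\to t^{(0)}$ for $u\in U$ and $t\in T$;
\item[(Q4)] $v\to\alpha^{(1)}\to\alpha^{(2)}$ for $\alpha\in E$ and $v\in(T\cup U)\setminus\{\alpha^{(2)}\}$;
\item[(Q5)] $g_d\to\bar d\to g_d$ for $d\in C$.
\end{itemize}
The arcs of $G_R$ are:
\begin{itemize}
\item[(R1)] $d\to g_d\to d$ for $d\in C$, and $g_d\to\sigma$ for $d\in C\setminus T$;
\item[(R2)] $x\to y_x\to z_x\to w$ for $x\in X$ and $w\in(C\cup\{\sigma\})\setminus\{x^{(2)}\}$;
\item[(R3)] $\sigma\to\hat t$ for $t\in T$, and $\hat t\to b$ for each prescribed guard $(t,b)$;
\item[(R4)] $e\to\lambda_0\to\lambda_1\to e$ for $e\in S$.
\end{itemize}

The idea is as follows. The rings $d\,g_d$ of (R1) force a solution to leave violations of $Q$ behind in large rings. A wave of activity must survive until it comes around to repair them. Under (R2), a wave that writes values of $C$ could be stopped after $z_x$ unless it writes $x^{(2)}$ there. By (Q2), this constrains what it wrote over $x$. The arcs (R3) apply this test to each prescribed guard, and (R4) starts the simulation of $p_0$.

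\begin{lemma}\label{lem:graphs}
(i) $R\cap Q=\emptyset$, and $G_R$ has no self-loop.
(ii) The unbarred values form a strong component of $G_R$ that contains an odd cycle.
(iii) No arc of $G_Q$ leaves $C$. A state in $Q$ of odd size has all its values in $C$, and a state in $Q$ of size $2$ has none in $C$.
\end{lemma}

\begin{proof}
(i) Every arc of $G_Q$ has a barred end or has both ends in $C$. No arc of $G_R$ has either property, and none is a self-loop.

(ii) Every unbarred value reaches some $z_x$, and hence $\sigma$. From $\sigma$ one reaches $z_{\hat t}$ for every $t$, hence all of $C$, and hence all other unbarred values. For $t\in T$, the cycle $t\,y_t\,z_t$ is odd.

(iii) The arcs (Q5) form disjoint $2$-cycles, and all other arcs lie within $C$. It remains to show that $C$ has no closed walk of length $2$. Each value $x^{(0)}$ or $x^{(1)}$ has a unique successor, which has no arc back to it. Within $T\cup U$ no arc enters $U$, and every closed walk of core arcs has length divisible by $3$.
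\end{proof}

\subsection{Every solution contains the prescribed actions}

\begin{lemma}[Forcing]\label{lem:force}
A protocol over a finite domain $\Sigma'\supseteq\Sigma$ that satisfies $R\leadsto Q$ contains every prescribed action.
\end{lemma}

\begin{proof}
A \emph{block from $d\in C$} is a pair of words $(w,w')$ such that $w=w_0\cdots w_r$ is a walk in $G_R$ with $w_0=d$, and $w'$ is derivable from $w$, is quiet, and is \emph{not} a walk in $G_Q$. The block \emph{ends with} the pair $(w_r,w'_r)$.

\smallskip\emph{Step 1: there is a block from every $d\in C$.}
The state $d\,g_d$ is in $R\setminus Q$. Its history starts in $C$. By Lemmas~\ref{lem:hist}(ii) and~\ref{lem:graphs}(iii), it eventually leaves $C$, so some prefix is not a walk in $G_Q$. Lemma~\ref{lem:hist}(i) turns this prefix into a block.

\smallskip\emph{Step 2: choice of $d$.}
For $d,d'\in C$, write $d\succ d'$ if some block from $d$ ends with $(d',d')$. This relation is transitive: glue two blocks at their common letter, and perform the derivation of the right block first.

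It is also irreflexive. Suppose that a block $(w,w')$ from $d$ ends with $(d,d)$. Then $r\ge2$, since $G_R$ has no self-loop. The state $w_0\cdots w_{r-1}\in R\setminus Q$ reaches $w'_0\cdots w'_{r-1}$, which is a deadlock outside $Q$. This contradicts Lemma~\ref{lem:persist}.

As $C$ is finite, we can fix $d\in C$ such that $d\succ d'$ holds for no $d'$. For this $d$:
\begin{equation}\label{eq:kill}
\text{if a block from $d$ ends with $(z_x,v)$, and $(v,v')$ is quiet with $v'\in C$, then $v'=x^{(2)}$.}
\end{equation}
Otherwise $z_x\to v'$ is an arc of $G_R$, and appending $v'$ to both words gives $d\succ v'$.

\smallskip\emph{Step 3: closing a block into a ring.}
Let $(w,w')$ be a block from $d$, with $w=w_0\cdots w_r$. Let $\pi$ be any word such that $w\pi$ is a walk in $G_R$. By Lemma~\ref{lem:graphs}(ii), $w\pi$ is a prefix of a state $s\in R$ of odd size $N$. Let $\xi$ be $s$ with its prefix $w$ replaced by $w'$. Then $\xi$ is reachable from $s$. Let $h$ be the history of $\xi$. As $w'$ is quiet, $h_0\cdots h_r=w'$.

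For every $n$, the word $\xi_0\cdots\xi_n$ is derivable from $s_0\cdots s_n$: repeat the derivation of $w'$ in each copy of $s$, truncating it in the last. By Lemma~\ref{lem:hist}(i), $(s_0\cdots s_n,\ h_0\cdots h_n)$ is then a block from $d$ for every $n\ge r$. We obtain two facts.
\begin{itemize}
\item[(a)] For all large $n$, $h_n\in C$. This follows from Lemmas~\ref{lem:hist}(ii) and~\ref{lem:graphs}(iii).
\item[(b)] If $n\ge r$, $s_n=z_x$ and $h_{n+1}\in C$, then $h_{n+1}=x^{(2)}$. This follows from \eqref{eq:kill}.
\end{itemize}

\smallskip\emph{Step 4: a history that follows $G_Q$.}
Apply Step~3 to any block from $d$, with a word $\pi$ that ends in $z_x\sigma$ for some $x$. By (a) and (b), a long prefix of the history gives a block $(w,w')$ from $d$ in which $w$ ends in $z_x\sigma$ and $w'$ ends in $u=x^{(2)}$. Fix this block, and let $r$ be its last position.

Apply Step~3 again, to this block and an arbitrary $\pi$. By (a) and (b), $h_{r+mN}=u=h_r$ for all large $m$. Since $h_i=\xi_i$ for $i\le r$, the sequence $h_r,h_{r+1},\dots$ is the history of the rotation of $\xi$ that starts at position $r$. By Lemma~\ref{lem:hist}(iii), this whole sequence is a walk in $G_Q$. It starts at $u\in C$, so it stays in $C$.

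\smallskip\emph{Step 5: the tests.}
Let $(t,b,c)$ be prescribed. First take $\pi=\hat t\,y_{\hat t}\,z_{\hat t}\,\sigma$ in Step~4. By (b), $h_{r+4}=\hat t^{(2)}$. Following the unique incoming arcs of $G_Q$ gives $h_{r+3}=\hat t^{(1)}$, $h_{r+2}=\hat t^{(0)}$ and $h_{r+1}=t$. Thus $\delta(u,\hat t)=t$.

Now take $\pi=\hat t\,b\,y_b\,z_b\,\sigma$. Then $h_{r+1}=t$ and $h_{r+2}=\delta(t,b)$. By (b), $h_{r+5}=b^{(2)}$. Hence $h_{r+3}=b^{(0)}$, and so $\delta(t,b)\in L(b)\cup U$. Also, $t\to\delta(t,b)$ is an arc of $G_Q$. No arc goes from $T$ to $U$, and all arcs within $T$ are core arcs. By \eqref{eq:unique}, $\delta(t,b)=c$.
\end{proof}

\subsection{A solution in the livelock-free case}

Fix $c_0\in T_0$. Let $p^\star$ consist of the prescribed actions together with the following:
\begin{itemize}
\item[(B1)] $(\rel a2,\lambda_0,[a,a])$ for $a\in B$, and $(v,\lambda_0,c_0)$ if $v\in U$ or $v$ is a barred seed;
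\item[(B2)] $(v,y_x,x^{(0)})$ for each arc $v\to x^{(0)}$ of $G_Q$, and $(v,z_x,x^{(1)})$ for $v\in\{y_x,x^{(0)}\}$;
\item[(B3)] $(x^{(1)},w,x^{(2)})$ for $x\in X\cup E$, where $w\in C\setminus\{x^{(2)}\}$, or $w$ is barred, or $w=\sigma$;
\item[(B4)] $(u,\hat t,t)$ for $u\in U$ and $t\in T$;
\item[(B5)] $(v,g_d,\alpha^{(1)})$ for $d\in C$ and $v\in(T\cup U)\setminus\{d\}$, where one $\alpha\in E$ with $\alpha^{(2)}\notin\{v,d\}$ is chosen for each pair $v,d$;
\item[(B6)] $(g_d,d,\bar d)$ for $d\in C$.
\end{itemize}
The guards are distinct, and none is an arc of $G_Q$. In particular, no process is enabled in $Q$. An action whose first entry is in $C$ creates an arc of $G_Q$. The other actions create pairs $(\bar e,c_0)$, $(y_x,x^{(1)})$ and $(g_d,\bar d)$, which are not guards. So $p^\star$ is deterministic and self-disabling.

\begin{lemma}\label{lem:solution}
If $p_0$ is livelock-free, then every maximal computation of $p^\star$ from $R$ is finite and ends in $Q$.
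\end{lemma}

\begin{proof}
Fix the initial state $s\in R$. Call a process \emph{written} once it has taken an action other than (B6), and \emph{fresh} until then. A fresh process $i$ holds $s_i$, or it holds $\bar s_i$ and $s_{i-1}=g_{s_i}$. Call the arcs $y_x\to z_x$ and $e\to\lambda_0$ (for $e\in S$) of $G_R$ \emph{starters}.

The second column of the table defines a set $W_i$ from the initial arc $(s_{i-1},s_i)$. The third column follows by applying the second to process $i-1$. The last column gives the action that is enabled when $i$ is fresh and $i-1$ holds a value in $W_{i-1}$. In every row this action writes a value in $W_i$ and creates an arc of $G_Q$.

\begin{center}
\begin{tabular}{llll}
\toprule
$(s_{i-1},s_i)$ & $W_i$ & $W_{i-1}$ is contained in & Action\\
\midrule
$(d,g_d)$ & $\{\alpha^{(1)}:\alpha\in E,\ \alpha^{(2)}\neq d\}$ & $(T\cup U)\setminus\{d\}$ & (B5)\\
$(g_d,\cdot)$ & $U\setminus\{s_i\}$ & $\{\alpha^{(1)}:\alpha\in E,\ \alpha^{(2)}\neq d\}$ & (B3)\\
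$(z_x,\cdot)$ & $U\setminus\{s_i\}$ & $\{x^{(1)}\}$ & (B3)\\
$(x,y_x)$ & $\{x^{(0)}\}$ & $L(x)\cup U$ if $x\in T$, else $L(x)$ & (B2)\\
$(y_x,z_x)$ & $\{x^{(1)}\}$ & $\{x^{(0)}\}$ & (B2)\\
$(\sigma,\hat t)$ & $L(\hat t)$ & $U$ & (B4)\\
$(\hat t,b)$ & $L(b)$ & $\{t\}$ & prescribed\\
$(e,\lambda_0)$, $e\in S$ & $L(\lambda_0)$ & $T_2\cup U$ & (B1)\\
$(\lambda_0,\lambda_1)$ & $L(\lambda_1)$ & $T_0$ & (A2)\\
$(\lambda_1,e)$, $e\in S$ & $L(e)$ & $T_1$ & (A3)\\
\bottomrule
\end{tabular}
\end{center}

We claim that the following hold for every $i$ in every reachable state.
\begin{itemize}
\item[(I1)] If $i$ is written, then its value is in $W_i$.
\item[(I2)] If $i$ is written and $i-1$ is fresh, then $(s_{i-1},s_i)$ is a starter.
\item[(I3)] If $i-1$ and $i$ are written, then their values form an arc of $G_Q$, or else they form a guard of $p_1$ and $(s_{i-1},s_i)$ belongs to (R4).
\end{itemize}
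They hold initially. Consider a step of process $i$.

\emph{Case 1: $i$ is fresh.} If $i-1$ is written, the table gives the invariants at $i$. If $i-1$ is fresh, the two values form an arc of $G_R$, possibly with bars. The only guards of this form are $(g_d,d)$, $(y_x,z_x)$, and $(e,\lambda_0)$ or $(\bar e,\lambda_0)$ with $e\in S$. The first leaves $i$ fresh. The others occur on starters and write a value in $W_i$.

It remains to check (I3) at $i+1$ when $i$ becomes written and $i+1$ already is. By (I2), $(s_i,s_{i+1})$ is a starter. So the new pair is $(x^{(0)},x^{(1)})$, or it lies in $(T_2\cup U)\times T_0$ and the starter belongs to (R4). In both cases (I3) holds.

\emph{Case 2: $i$ is written.} Suppose that $i-1$ is fresh. By (I1) and (I2), the pair is $(y_x,x^{(1)})$, or a possibly barred seed followed by a member of $T_0$. These are not guards. So $i-1$ is written. By (I3), the action belongs to $p_1$ and $(s_{i-1},s_i)$ belongs to (R4). The new value lies in $L(s_i)=W_i$ and forms a core arc with its predecessor.

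Now suppose that $i+1$ is written. If $s_{i+1}$ is $y_{s_i}$ or $g_{s_i}$, the new pair at $i,i+1$ is an arc by (Q2) or (Q4). Otherwise $(s_i,s_{i+1})$ belongs to (R4), and the pair lies in $T_2\times T_0$, $T_0\times T_1$ or $T_1\times T_2$. It is then a core arc or a guard of $p_1$. This proves the invariants.

\smallskip\emph{Termination.} A process takes at most two steps while fresh. By Case~2, all its later steps are actions of $p_1$. An infinite computation would therefore end in a livelock of $p_1$, which Lemma~\ref{lem:sim}(ii) excludes.

\smallskip\emph{The final state.} Suppose that $s$ contains a starter $(s_{i-1},s_i)$. Then $i$ is enabled as long as it is fresh, so it is written in the final state. By the table, a fresh process with a written predecessor is also enabled. Hence all processes are written in the final state, which is in $Q$ by (I3).

Suppose that $s$ contains no starter. Then it contains no $y_x$ or $z_x$. Without these values, a walk that leaves a selector stays within $T\cup\{\lambda_0,\lambda_1\}\cup\{g_t:t\in T\}$. So $s$ contains no selector, hence no $\sigma$ and no $\lambda_0$, and hence no $\lambda_1$. Up to rotation, $s=(d\,g_d)^m$. Only (B6) is ever enabled, and the computation ends in $(\bar d\,g_d)^m\in Q$.
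\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:solution} gives part 1. For part 2, suppose that $p_0$ has a livelock and that a solution exists. By Lemmas~\ref{lem:force} and~\ref{lem:sim}(i), the solution has an infinite computation that uses only prescribed actions. By (R4), it starts in $R$. Each of its states contains a prescribed guard, which is not an arc of $G_Q$. So it avoids $Q$, a contradiction.

Hardness now follows from Theorem~\ref{thm:KE}(i). There are finitely many protocols over $\Sigma$. Hence a solution exists if and only if, for every $n$, some protocol is correct for all sizes up to $n$. This is a $\Pi^0_1$ condition.
\end{proof}

\begin{remark}
In \cite{E19}, target predicates are also asked to be locally correctable, that is, every vertex of $G_Q$ should have an outgoing arc. Our vertices without one are isolated. Giving each an arc into $C$ creates no cycle and leaves the set $Q$ unchanged. So the problem is undecidable under this requirement too.
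\end{remark}

\section{Decidability of Synthesis with an Auxiliary Variable}\label{sec:dec}

Extra values must disappear before $Q$ can hold, and Theorem~\ref{thm:main} shows that they do not restore decidability. We now allow memory that may remain after $Q$ is reached.

\begin{problem}[Synthesis with an auxiliary variable]\label{prob:aux}
Given conjunctive predicates $R_j,Q_j$ $(1\le j\le k)$ over a domain $\Sigma$ of size $M$, find a finite set $Y\ni\bot$ and a protocol over $\Sigma\times Y$, with variables $(x_i,y_i)$, that satisfies
\[
(x\in R_j\ \wedge\ \forall i:y_i=\bot)\ \leadsto\ (x\in Q_j)\qquad\text{for }j=1,\dots,k.
\]
\end{problem}

These predicates are conjunctive over $\Sigma\times Y$, so the process model is unchanged. Note that the obligations apply only from \emph{initialized} states, those in which every $y_i$ is $\bot$.

The \emph{type} $\tau(a,b)$ of a pair is the set of those $2k$ predicates whose locality graph lacks the arc $(a,b)$. A \emph{closed word at $u$} of length $n\ge1$ is a word $w_0\cdots w_n$ with $w_0=w_n=u$. Its type is the union of the types of its consecutive pairs. A state $s$ gives the closed word $s_0\cdots s_{N-1}s_0$, whose type $\tau(s)$ is the set of predicates that $s$ violates.

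For a type $F$, let $Q_F$ be the conjunction of all $Q_j$ with $R_j\notin F$ and $Q_j\in F$. An empty conjunction is \emph{true}. Let $G_F$ be the intersection of the corresponding locality graphs.

\begin{theorem}\label{thm:aux}
Problem~\ref{prob:aux} has a solution if and only if
\begin{equation}\tag{$*$}
\text{for every state $s$ over $\Sigma$, the predicate $Q_{\tau(s)}$ contains a state of the same size as $s$.}
\end{equation}
One can decide $(*)$, and construct a solution when it holds, in time polynomial in $M$ and $2^k$. The solution has $|Y|=O(16^kM^8)$, and all its computations from initialized states are finite.
\end{theorem}

For $k=1$, condition $(*)$ says that $Q$ is non-empty at every size $N\ge2$ at which $R$ is non-empty.

The protocol cuts the ring into segments that either all have the same length or are all long. It then fills them with precomputed walks. Put $K=M^2+1$. If some closed word at $u$ has type $F$, let $\mathrm{per}(u,F)$ be the period of the strong component of $u$ in the digraph of pairs whose type is contained in $F$. Every closed word at $u$ of type $F$ has length divisible by $\mathrm{per}(u,F)$. Appending closed walks of that digraph preserves the type, so all large multiples of $\mathrm{per}(u,F)$ occur as lengths.

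\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item For each $F$ and $2\le g<K$ such that some closed word of length $g$ has type $F$, find a closed walk $\omega_{F,g}(0),\dots,\omega_{F,g}(g)$ in $G_F$. If there is none, report that no solution exists.
\item For each $(u,F)$ such that some closed word at $u$ has type $F$, find a strong component of $G_F$ that contains a cycle and whose period $q$ divides $\mathrm{per}(u,F)$. If there is none, report that no solution exists. Choose a simple cycle $Z(0),\dots,Z(z-1)$ in it, indexed modulo $z$.
\item For each such $(u,F)$ and each multiple $\psi$ of $q$ with $0\le\psi<z$, find a walk $\omega_{u,F,\psi}(0),\dots,\omega_{u,F,\psi}(K)$ in $G_F$ from $Z(\psi)$ to $Z(K)$.
\item Output the template process described below.
\end{enumerate}

The walks of Step~3 exist. Following $Z$ from $Z(\psi)$ to $Z(K)$ takes $K-\psi$ steps modulo $z$. Since $q$ divides $\psi$ and $z$, we can prepend a closed walk of length congruent to $\psi$ modulo $z$. So some walk between these endpoints has length congruent to $K$. A shortest one is a simple path in the product of $G_F$ with a counter modulo $z$, so its length is less than $M^2$. Turns around $Z$ extend it to length $K$.

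\medskip\noindent{\bf The template process.}
A value $y_i\neq\bot$ consists of a \emph{label} $\ell_i\in\Sigma\times\{0,1\}$, a \emph{mark} bit, a counter $c_i\in\{1,\dots,K\}$, a type $F_i$, a \emph{rank} $\rho_i$, and two numbers $\phi_i,\psi_i\in\{0,\dots,M-1\}$. The \emph{key} of $i$ is $(\ell_i,c_i,F_i)$, and ranks range over keys. Keys are ordered lexicographically, with types ordered by a linear extension of inclusion.

A step runs the following code atomically. A process is enabled exactly when the code would change its value. We write $s_i$ for the first component of $\ell_i$.
\begin{itemize}
\item[(S0)] If $y_i=\bot$, set $\ell_i:=(x_i,1)$ if $y_{i-1}=\bot$, and $\ell_i:=(x_i,0)$ otherwise. In this case also mark $i$, and set $c_i:=1$, $F_i:=\emptyset$, $\phi_i:=\psi_i:=0$, and $\rho_i$ to the key. Continue only if $y_{i-1}\ne\bot$.
\item[(S1)] If $i-1$ is marked, set $c_i:=1$ and $F_i:=\tau(s_{i-1},s_i)$. Otherwise set $c_i:=\min(K,c_{i-1}+1)$ and $F_i:=F_{i-1}\cup\tau(s_{i-1},s_i)$.
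\item[(S2)] Set $\rho_i:=\max(\rho_i,\rho_{i-1})$. If $i$ is marked and its key is at least $\rho_i$, set $\rho_i$ to the key. Otherwise unmark $i$.
\item[(S3)] Let $\rho_i=((u,\beta),g,F)$. If $g<K$, set $x_i:=\omega_{F,g}(c_i)$. If $g=K$, use the cycle $Z$ chosen for $(u,F)$ and set
\[
(\phi_i,\psi_i):=\begin{cases}(1\bmod z,\ \phi_{i-1})&\text{if $i-1$ is marked,}\\((\phi_{i-1}+1)\bmod z,\ \psi_{i-1})&\text{otherwise,}\end{cases}
\qquad
x_i:=\begin{cases}\omega_{u,F,\psi_i}(c_i)&\text{if }c_i<K,\\Z(\phi_i)&\text{if }c_i=K.\end{cases}
\]
Skip any assignment whose right side is undefined.
\end{itemize}
Running the code a second time with the same predecessor changes nothing. So it defines a deterministic, self-disabling protocol.

\begin{theorem}[Soundness]\label{thm:sound}
If Algorithm 1 outputs a protocol, then every maximal computation from an initialized state with $x=s$ is finite and ends with $x\in Q_{\tau(s)}$. Hence the protocol solves Problem~\ref{prob:aux}.
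\end{theorem}

\begin{proof}
After the first step of a process, its label is fixed, its rank never decreases, and its mark can only be removed. The fields $c_i,F_i$ start at their least values. By induction on time, the values assigned in (S1) never decrease. So keys never decrease.

\emph{A mark survives.} Once some process has acted, the largest rank in the ring is the key of a marked process $j$. Indeed, when $j$ acts, its new key is at least every rank, so it stays marked and its key is again the largest rank. Any other process can raise the largest rank only to its own key, and it is then marked.

\emph{Termination.} Suppose that a computation is infinite, so every process acts infinitely often. Eventually all marks, keys and ranks are constant. Going around the ring from the successor of a marked process, each $\phi_i$ then becomes constant in turn. The same follows for each $\psi_i$, and then for each $x_i$. This is a contradiction.

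\emph{The final state.} Every process has acted, since $y_i=\bot$ enables it. We have $\rho_i\ge\rho_{i-1}$ around the ring, so all ranks equal some $((u,\beta),g,F)$. By (S2), this is the key of every marked process. The marked processes cut $s$ into closed words at $u$, which we call segments. By (S1), each segment has type $F$ and a length $n$ with $\min(n,K)=g$. In particular $\tau(s)=F$.

If $g=1$, all processes are marked and have the same label. But the first process to act received the bit $1$, and its successor received $0$. So $g\ge2$.

If $g<K$, every segment has length $g$ and carries the closed walk $\omega_{F,g}$. Thus $x\in Q_F$.

If $g=K$, every segment length is at least $K$ and is divisible by $\mathrm{per}(u,F)$, hence by $q$. The marked process at the end of a segment of length $n$ holds $Z(\psi)$, where $\psi=n\bmod z$ is a multiple of $q$. The next segment follows $\omega_{u,F,\psi}$ from $Z(\psi)$ to $Z(K)$ and then follows $Z$. Again $x\in Q_F$.

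Finally, if $s\in R_j$, then either $s\in Q_j$ already, or $Q_j$ is a conjunct of $Q_{\tau(s)}$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If Problem~\ref{prob:aux} has a solution, then $(*)$ holds. If $(*)$ holds, then Algorithm 1 outputs a protocol.
\end{theorem}

\begin{proof}
Take a maximal computation of a solution from the initialized state with $x=s$. By Lemma~\ref{lem:persist}, it eventually stays in each $Q_j$ with $s\in R_j\setminus Q_j$. So it reaches their intersection $Q_{\tau(s)}$, which proves $(*)$.

Assume $(*)$. Then Step~1 succeeds. For Step~2, choose a prime $P>M$ so large that some state of type $F$ has size $P\cdot\mathrm{per}(u,F)$. By $(*)$, $G_F$ has a closed walk of this length. Its component has a period $q\le M$ that divides $P\cdot\mathrm{per}(u,F)$. Hence $q$ divides $\mathrm{per}(u,F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aux}]
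The equivalence and termination follow from Theorems~\ref{thm:sound} and~\ref{thm:complete}. The closed words in Steps~1 and~2 are found by searching the digraph on the $M4^k$ pairs (value, accumulated type), with a length counter up to $K$ in Step~1. Components, periods and the required walks are computable in polynomial time for each of the $4^k$ types. Finally, there are $2MK4^k$ keys, so $|Y|=1+2M^2(2MK4^k)^2=O(16^kM^8)$. The full table of actions therefore has size polynomial in $M$ and $2^k$.
\end{proof}

\section{Case Studies}\label{sec:cases}

\subsection{Recoloring}
Let $\Sigma=\{0,1,2\}$. Let $G_R$ have the arcs $0\to1$ and $1\to0$, and let $G_Q$ have the arcs $0\to2$, $2\to0$ and $1\to0$. Up to rotation, the states of $R$ are $(01)^m$ and those of $Q$ are $(02)^m$. The single action $(0,1,2)$ satisfies $R\leadsto Q$ without an auxiliary variable.

Since $G_Q$ has no self-loop, the algorithm of \cite{E19} reports that no solution exists. The example contradicts Theorem~3.9 and Lemma~4.1 of that paper. The proof of its Theorem~3.9 uses a protocol that stabilizes to $R$, and there is no such protocol here.

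\subsection{Three-coloring}
Let $M=3$ and $R=\mathit{true}$, and let $Q$ require $x_{i-1}\ne x_i$. Without an auxiliary variable there is no solution, by a known argument \cite{BDPT09,KE17}. The map $c\mapsto\delta(c,c)$ has a cycle $c_0,\dots,c_{n-1}$. If $n=1$, the state $c_0c_0$ is a deadlock. Otherwise, in $c_0c_0c_1\cdots c_{n-1}$ a pair of equal neighbors can circulate forever.

Every ring of size at least $2$ has a proper $3$-coloring, however. So Theorem~\ref{thm:aux} gives a terminating protocol that colors the ring from arbitrary initial colors, provided that the auxiliary variable is initialized. For $M=2$, condition $(*)$ fails at odd sizes.

\subsection{The hard instances}
The predicate $Q$ of Section~\ref{sec:undec} has states of every size. For size $2$ take $g_d\,\bar d$. For $N\ge3$ take $\alpha^{(2)}t_1\cdots t_{N-2}\,\alpha^{(1)}$, where $t_1\cdots t_{N-2}$ follows core arcs. So all these instances are solvable with an initialized auxiliary variable. When $p_0$ has a livelock, no finite set of extra values can replace that variable.

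\section{Related Work}\label{sec:related}

Distributed reactive synthesis is undecidable in general \cite{PR90}. So are parameterized synthesis for token rings \cite{JB14} and symmetric synthesis with partial access to the inputs \cite{EF17}. These results use an environment and expressive temporal specifications. Theorem~\ref{thm:main} concerns closed systems and one leads-to property between conjunctive predicates. Synthesis of self-stabilization is undecidable on bidirectional rings, while the silent version is decidable on uni-rings \cite{KE17}. Our results do not affect that theorem, in which every state is initial. Later work on uni-rings gives a sufficient condition for synthesis with unbounded variables \cite{E22b} and sound but incomplete livelock tests for a given protocol \cite{F26}.

Several of our tools have earlier sources. Lifting a computation to a covering ring goes back to Angluin \cite{A80}. Step (S2) adapts the rule of Chang and Roberts \cite{CR79}, in which larger identifiers eliminate smaller ones. Placing well-spaced markers and filling the gaps with walks is standard for locally checkable problems on cycles \cite{B17,CSS20}. It is also standard in symbolic dynamics \cite{K82,B83}, where the periodic point condition plays the role of $(*)$. In our setting the markers must be found without identifiers or synchronous rounds, and with polynomially many local states.

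The closest work is \cite{E19,E22}, which poses Problem~\ref{prob:syn} and whose model and locality graphs we use. The undecidable problem from which we reduce is due to Klinkhamer and Ebnenasir \cite{KE19}. Lemma~\ref{lem:force} is the new step that carries their lower bound from verification to synthesis.

\section{Conclusions and Future Work}\label{sec:concl}

For deterministic, self-disabling, constant-space processes on symmetric uni-rings under unfair interleaving, synthesis for one conjunctive leads-to property is $\Pi^0_1$-complete. It therefore has no terminating sound and complete algorithm, and no computable cutoff on the ring size. With an initialized auxiliary variable that the target ignores, any fixed number of such properties can be handled in polynomial time.

We do not know which natural classes of initial predicates keep the problem decidable over a given domain, or how small the auxiliary variable can be. The version with finitely many extra values is $\Pi^0_1$-hard and lies in $\Sigma^0_2$, and its exact complexity is open.

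\begin{thebibliography}{99}
\bibitem{A80} D.~Angluin. Local and global properties in networks of processors. In \emph{STOC}, 1980.
\bibitem{BDPT09} S.~Bernard, S.~Devismes, M.~G. Potop-Butucaru, and S.~Tixeuil. Optimal deterministic self-stabilizing vertex coloring in unidirectional anonymous networks. In \emph{IPDPS}, 2009.
\bibitem{B83} M.~Boyle. Lower entropy factors of sofic systems. \emph{Ergodic Theory and Dynamical Systems}, 3, 1983.
\bibitem{B17} S.~Brandt et al. LCL problems on grids. In \emph{PODC}, 2017. arXiv:1702.05456.
\bibitem{CR79} E.~Chang and R.~Roberts. An improved algorithm for decentralized extrema-finding in circular configurations of processes. \emph{Communications of the ACM}, 22(5), 1979.
\bibitem{CSS20} Y.-J. Chang, J.~Studen\'y, and J.~Suomela. Distributed graph problems through an automata-theoretic lens. arXiv:2002.07659, 2020.
\bibitem{E19} A.~Ebnenasir. Verification and synthesis of symmetric uni-rings for leads-to properties. arXiv preprint, May 2019; also in \emph{FMCAD}, 2019. Statement numbers refer to the preprint.
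\bibitem{E22} A.~Ebnenasir. Verification and synthesis of responsive symmetric uni-rings. \emph{IEEE Transactions on Software Engineering}, 2022.
\bibitem{E22b} A.~Ebnenasir. Synthesizing self-stabilizing parameterized protocols with unbounded variables. In \emph{FMCAD}, 2022.
\bibitem{EF17} R.~Ehlers and B.~Finkbeiner. Symmetric synthesis. In \emph{FSTTCS}, 2017. arXiv:1710.05633.
\bibitem{F26} A.~Farahat. Practical livelock analysis in parameterized unidirectional rings. arXiv:2603.21443, 2026.
\bibitem{JB14} S.~Jacobs and R.~Bloem. Parameterized synthesis. \emph{Logical Methods in Computer Science}, 2014. arXiv:1401.3588.
\bibitem{KE17} A.~Klinkhamer and A.~Ebnenasir. Synthesizing parameterized self-stabilizing rings with constant-space processes. In \emph{FSEN}, pages 100--115, 2017.
\bibitem{KE19} A.~Klinkhamer and A.~Ebnenasir. On the verification of livelock-freedom and self-stabilization on parameterized rings. \emph{ACM Transactions on Computational Logic}, 2019. Preliminary version in \emph{SSS}, pages 163--177, 2013.
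\bibitem{K82} W.~Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory and Dynamical Systems}, 2, 1982.
\bibitem{PR90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to synthesize. In \emph{FOCS}, pages 746--757, 1990.
\end{thebibliography}

\end{document}
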